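# The cardinality constrained multi-cycle problem with large cycle caps: polyhedral complexity and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cardinality Constrained Multi-cycle Problem (CCMcP) asks for a best packing of directed cycles, each with at most $K$ vertices, in a digraph on $n$ vertices. For $K=n$ it is an assignment problem. We ask how close $K$ must be to $n$ before the problem becomes easy.

For exact optimisation, $K=n-1$ is not close enough: the problem is NP-hard when only Hamiltonian cycles are forbidden. Moreover, there is a constant $c>0$ such that, for all $3\le K\le n-1$, the stable set polytope of every graph with at most $cn$ vertices and edges in total is a face of the CCMcP polytope. By a recent bound for stable set polytopes, the linear and semidefinite extension complexities are therefore $2^{\Theta(n)}$ throughout this range.

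Approximation behaves differently. Let the objective be the number of covered vertices, and let $K=n-t\ge 2n/3$. We give a randomised $(1-\varepsilon)$-approximation with running time $2^{O(t/\varepsilon^3)}n^{O(1)}$, which is polynomial for fixed $\varepsilon$ and $t=O(\log n)$. If $t\ge n^\delta$ for a fixed $\delta>0$, the ratio $1/2$ is attainable in randomised polynomial time and every larger constant is NP-hard. The scheme rests on a structure theorem that derives small pathwidth from a gap in the possible sizes of packings.

**Keywords:** polyhedral analysis, cardinality constrained cycles, kidney exchange, extended formulations, approximation scheme, pathwidth

## 1. Introduction

Let $D=(V,A)$ be a digraph with $n$ vertices and no loops or parallel arcs. A *packing* is a set of vertex-disjoint directed cycles. Its *size* is the number of vertices it covers, and the other vertices are its *holes*. A *cover* is a packing without holes. Given a cap $K$, a packing is *feasible* if none of its cycles has more than $K$ vertices.

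The CCMcP asks for a feasible packing of maximum arc weight. In the *maximum-size CCMcP*, every arc of $D$ has weight one. The polytope $P_{n,K}$ is the convex hull of the incidence vectors of the feasible packings of the complete digraph.

### 1.1 Kidney exchange and the assignment relaxation

In kidney exchange, the vertices are donor-patient pairs and the size of a packing is the number of transplants. Mak-Hau [1] studied $P_{n,K}$ for $2\le K\le n$, found several classes of facets, and proposed an exact method based on the assignment relaxation obtained by dropping the cap.

Caps used in practice are small. The range considered in [1] nevertheless raises a basic question. As $K$ approaches $n$, the cap excludes fewer and fewer assignments, and at $K=n-1$ it excludes only the travelling salesman tours. How large must the cap be before the CCMcP inherits the tractability of its relaxation?

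### 1.2 State-of-the-art complexity results

The CCMcP is polynomially solvable for $K=2$ and for $K=n$, and NP-hard for each fixed $K\ge3$ (Abraham et al. [3]). Hardness of approximation for fixed caps is treated by Biró et al. [4] and Luo et al. [5]. Xiao and Wang [6] gave an exact $O(2^nn^3)$ algorithm, and Barkel et al. [7] survey the area. We know of no earlier treatment of caps close to $n$.

Graphs in which every 2-factor is a Hamiltonian cycle have been studied structurally, see Funk et al. [8] and Gorsky et al. [9].

The work closest to our Section 2 is that of Hörsch et al. [10], who prove hardness for covers with cycles of prescribed parity. They simulate the permutation programs of Barrington [11] and synchronise the occurrences of each variable by a separate cycle. Our "buses" are a version of their gadget. Splicing their synchronising cycles into the rest of their construction would already give NP-hardness at $K=n-1$. Barrington's theorem, however, causes a superlinear increase in size. We replace it by a conjunction gadget of linear size (Lemma 3), which our tight bounds require.

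### 1.3 A brief review of related polyhedral results

Kaibel and Stephan [12] studied cardinality constraints on a single cycle or path. Billera and Sarangarajan [13] showed that every 0/1 polytope is a face of an asymmetric travelling salesman polytope.

The *linear extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. The *semidefinite extension complexity* is the least order of a semidefinite constraint whose feasible set projects onto it. The second is at most the first, and neither increases on passing to a face.

The polytope $P_{n,2}$ is the matching polytope, whose linear extension complexity is $2^{\Theta(n)}$ (Rothvoß [14]). For the stable set polytope $\mathrm{STAB}(G)$ of suitable bounded-degree graphs on $N$ vertices, Göös et al. [15] proved the linear lower bound $2^{\Omega(N/\log N)}$. Pelleriti and Pokutta [16] recently obtained $2^{\Omega(N)}$, in both the linear and the semidefinite setting.

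### 1.4 Contributions and outline of paper

In Section 2, we show that the CCMcP is NP-hard for $K=n-1$. We then embed stable set polytopes in $P_{n,K}$ with linear overhead, uniformly for $3\le K\le n-1$. This determines both extension complexities up to a constant in the exponent.

In Section 3, we study the maximum-size CCMcP for $K=n-t\ge 2n/3$. We prove the structure theorem and derive a randomised approximation scheme that is polynomial for $t=O(\log n)$. We also show that the approximation threshold is $1/2$ once $t\ge n^\delta$. Section 4 lists some open questions.

## 2. The CCMcP polytope

### 2.1 The arc formulation

The formulation of Roth et al. [2] has a binary variable $x_a$ for each arc, and the constraints

$$x(\delta^+(i))=x(\delta^-(i))\le 1\qquad\text{for all vertices } i, \tag{1}$$

$$x(A(\pi))\le K-1\qquad\text{for all paths }\pi\text{ on }K+1\text{ vertices}. \tag{2}$$

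For $K=n$, constraints (1) and $x\ge0$ describe $P_{n,n}$ completely.

We only use faces of the following kind. Let $D$ be a subdigraph of the complete digraph and let $T\subseteq V(D)$. Set $x_a=0$ for $a\notin A(D)$, and make (1) tight for $i\in T$. This defines a face of $P_{n,K}$ whose vertices are the feasible packings of $D$ that cover $T$.

### 2.2 Boxes, buses and rings

Let $\varphi$ be a conjunction of $m$ clauses in $r$ variables, each variable occurring at least once. Every clause has three literals, not necessarily distinct.

We multiply permutations of $\{1,2,3\}$ from left to right, and write $\rho=(1\,2\,3)$ and $\tau=(1\,2)$. A *step* is a transposition that is applied when a specified literal is false and is skipped otherwise. The following is Barrington's commutator trick [11].

**Lemma 1.** *Each clause has a sequence of 14 steps whose product is $\rho$ if the clause is violated, and the identity otherwise.*

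*Proof.* Let $\eta_i\in\{0,1\}$ indicate that the $i$th literal is false. If $g$ is a power of $\rho$ and $\eta\in\{0,1\}$, then $g^{-1}\tau^\eta g\tau^\eta=g^\eta$. We can write $\rho^{\eta_1}$ with two steps, and reversing a sequence of steps inverts its product. The identity therefore gives $\rho^{\eta_1\eta_2}$ with 6 steps and $\rho^{\eta_1\eta_2\eta_3}$ with 14 steps. □

We now build digraphs in which each arc is either *fixed*, or a *0-arc* or *1-arc* of some variable.

**Definition 1.** The *box* of a clause has three lanes, each starting at its own entry vertex. The lanes pass through the 14 steps of Lemma 1 in order.

A step with transposition $(i\,j)$ and variable $u$ has five vertices $a,a',b,b',e$. Its 0-arcs are $(a,e),(e,a'),(b,b')$, and its 1-arcs are $(a,b'),(b,a')$. Lanes $i$ and $j$ enter at $a$ and $b$, respectively. They continue from $a'$ and $b'$, respectively, if the literal is $\bar u$, and from $b'$ and $a'$ if it is $u$. All other arcs along the lanes are fixed. A box has 73 vertices.

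**Definition 2.** A *ring* is a cyclically ordered set of boxes joined by fixed *connecting arcs*. Lanes 1 and 2 of each box lead to the corresponding entries of the next box. Lane 3 leads to the entry of lane 3 of the *previous* box.

**Definition 3.** The *bus* of a variable $u$ has two new vertices $s_u,s_u'$ and the 0-arc $(s_u,s'_u)$. Its 1-arcs form a path from $s_u$ to $s'_u$ through the vertices $e$ of all steps with variable $u$.

A bus is either *closed*, by adding the fixed arc $(s'_u,s_u)$, or *inserted*, by replacing a fixed arc $(v,w)$ on a lane with the fixed arcs $(v,s_u)$ and $(s'_u,w)$.

Distribute the boxes of $\varphi$ among rings, close or insert each bus, and subdivide fixed arcs as desired. For $z\in\{0,1\}^r$, let $F(z)$ consist of all fixed arcs together with the $z_u$-arcs of each variable $u$.

**Lemma 2.** *The covers of the resulting digraph are exactly the sets $F(z)$. The map from $z$ to the incidence vector of $F(z)$ is affine and injective.*

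*Proof.* Each vertex has either one leaving arc, which is fixed, or two, which are a 0-arc and a 1-arc of the same variable. The same holds for entering arcs. Thus every $F(z)$ is a cover, and every cover contains the fixed arcs.

Number the steps with variable $u$ as $1,\dots,k$ along its bus, and list the arcs of $u$ as

$$(s_u,s'_u),(s_u,e_1),(a_1,e_1),(a_1,b_1'),(b_1,b_1'),(b_1,a_1'),(e_1,a_1'),(e_1,e_2),(a_2,e_2),\dots,(e_k,s'_u).$$

The list alternates between 0-arcs and 1-arcs. Consecutive arcs share a tail or a head, so a cover contains exactly one of them. Hence a cover contains precisely the 0-arcs or precisely the 1-arcs of $u$.

Finally, each coordinate of the incidence vector equals $1$, $z_u$ or $1-z_u$, and every $z_u$ occurs. □

**Lemma 3.** *The cover $F(z)$ consists of one cycle for each closed bus and the following cycles for each ring.*

1. *If $z$ satisfies all clauses of the ring, there are three cycles, one through the connecting arcs of each lane.*
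2. *Otherwise there is a single cycle.*

*Proof.* Each bus is traversed from $s_u$ to $s'_u$ for either value of $z_u$. An inserted bus therefore only lengthens a lane. Every vertex outside the buses lies on a path that enters a box and follows its steps, or on a subdivided connecting arc.

By Lemma 1, a path entering a box on lane $i$ leaves on lane $i$ if the clause is satisfied, and on lane $i+1\pmod 3$ otherwise. This proves part 1.

For part 2, number the violated boxes in cyclic order, and write $(j,i)$ for the entry of lane $i$ in the $j$th of them. Satisfied boxes preserve lanes, and lane 3 visits the boxes in reverse order. The cover therefore meets these entries in the order

$$(j,1)\to(j+1,2)\to(j,3)\to(j+1,1).$$

So they all lie on one cycle. A further cycle in the ring would avoid the violated boxes. It would then keep its lane from box to box and visit every box, a contradiction. □

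Using a single ring and inserting every bus gives the following.

**Proposition 1.** *For every $n\ge73m+2r$, one can construct in polynomial time a digraph $D_\varphi$ on $n$ vertices, with all in- and out-degrees at most two, whose covers are the sets $F(z)$. The cover $F(z)$ has three cycles if $z$ satisfies $\varphi$, and is a Hamiltonian cycle otherwise.*

### 2.3 Forbidding only the Hamiltonian cycles

**Theorem 1.** *It is NP-complete to decide whether a digraph with in- and out-degrees at most two has a cover with more than one cycle. In particular, the maximum-size CCMcP is NP-hard for $K=n-1$.*

*Proof.* Membership in NP is clear, and Proposition 1 is a reduction from 3-SAT. For $K=n-1$, the optimum on $D_\varphi$ equals $n$ if and only if $\varphi$ is satisfiable. □

**Corollary 1.** *It is coNP-complete to decide whether all 2-factors of a bipartite graph of maximum degree three are Hamiltonian cycles.*

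*Proof.* Replace each vertex $v$ of $D_\varphi$ by a path $v^1v^2v^3v^4$, and each arc $(u,v)$ by the edge $u^4v^1$. The resulting graph is bipartite and has maximum degree three. Every 2-factor contains all of these paths, so 2-factors correspond to covers with the same number of cycles. □

### 2.4 Polyhedral results for all caps

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $3\le K\le n-1$ and $G$ is a graph with $|V(G)|+|E(G)|\le cn$, then $\mathrm{STAB}(G)$ is affinely isomorphic to a face of $P_{n,K}$.*

*Proof.* Put $N=|V(G)|+|E(G)|$. Represent each vertex $v$ by $\deg(v)+1$ variables, forced to be equal by a cycle of implications. For each edge, add a clause $\bar u\vee\bar u'$ on previously unused copies of its ends.

The resulting formula $\varphi$ has $r\le2N$ variables and $m\le3N$ clauses, so $73m+2r\le223N$. Each variable occurs in at most three clauses. The convex hull of the satisfying assignments is affinely isomorphic to $\mathrm{STAB}(G)$.

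In each case below we use a face as in Section 2.1, on a digraph with either $K+1$ or $O(N)$ vertices. The digraph fits into the complete digraph on $n$ vertices if $c$ is small enough.

**[Case $K\ge223N$]** Take $D_\varphi$ on exactly $K+1$ vertices. By Proposition 1, its feasible covers are the sets $F(z)$ with $z$ satisfying $\varphi$. By Lemma 2, they span the required face.

**[Case $146\le K<223N$]** Put $q=\lfloor K/146\rfloor$ and $L=\lfloor K/3\rfloor+1$. Distribute the boxes among $\lceil m/q\rceil$ rings with at most $q$ boxes each, and close every bus. In each ring, subdivide one connecting arc of each lane with $L$ new vertices. The digraph has at most $223N+3L\lceil m/q\rceil=O(N+K)=O(N)$ vertices.

The cycle of a bus has at most $2+3\cdot14\le K$ vertices. By Lemma 3, a ring whose clauses are satisfied has cycles with at most $73q+L\le K$ vertices. Any other ring has a cycle with at least $3L>K$ vertices. Again, $F(z)$ is feasible if and only if $z$ satisfies $\varphi$.

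**[Case $3\le K<146$]** For each vertex $v$ of $G$, take a cyclic sequence of $2K(\deg(v)+1)$ directed triangles, numbered from zero. Consecutive triangles share one vertex, called a *joint*. The remaining vertex of a triangle is its *tip*. For each edge $vw$, identify a tip from the sequence of $v$ with a tip from the sequence of $w$. Use only triangles whose numbers are divisible by $2K$, each at most once. The digraph has $O(N)$ vertices.

Consider the graph whose nodes are the triangles and whose edges are the shared vertices. It has girth at least $2K$. A directed cycle other than one of the triangles gives a closed trail in this graph, so it has at least $2K$ vertices. Feasible packings therefore consist of the given triangles.

Such a packing covers all joints if and only if, in each sequence, it takes either all even or all odd triangles. These choices are disjoint if and only if the vertices choosing the even triangles form a stable set. This correspondence is affine and injective. □

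**Corollary 2.** *The linear and semidefinite extension complexities of $P_{n,K}$ are $2^{\Theta(n)}$, uniformly for $3\le K\le n-1$.*

*Proof.* By [16, Main Theorem 4], there is a constant $\Delta$ such that, for every large $N$, some graph on $N$ vertices of maximum degree at most $\Delta$ has a stable set polytope with both extension complexities $2^{\Omega(N)}$. Theorem 2 gives the lower bound.

For the upper bound, list a packing cycle by cycle and arc by arc. It suffices to remember the set of vertices used, and the first vertex, current vertex and length of the current cycle. These $2^nn^{O(1)}$ states form an acyclic network whose source-sink paths map onto the feasible packings. Its unit flow polytope projects onto $P_{n,K}$. □

The cycle and chain polytope of [1] with $p$ donor-patient pairs has $P_{p,K}$ as the face on which all chain variables vanish. It therefore inherits the lower bound $2^{\Omega(p)}$ for $3\le K\le p-1$ and every chain cap.

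## 3. Approximating the maximum-size CCMcP

Write $K=n-t$. Every packing with at least $t$ holes is feasible. If one of these has only slightly more than $t$ holes, and $t$ is small, then it is nearly optimal. We show that the absence of such a packing severely restricts the digraph.

### 3.1 Digraphs with a gap

**Definition 4.** Let $1\le t\le n$ and $\mu\ge1$ be integers. The digraph $D$ has a *$(t,\mu)$-gap* if it has a cycle $H$ with more than $n-t$ vertices, but no packing whose number of holes lies in $[t,t+\mu]$. We write $A^*$ for the set of arcs that occur in packings with fewer than $t$ holes.

Throughout this subsection, $D$ has a $(t,\mu)$-gap. Deleting the arcs outside $A^*$ preserves the gap, so we assume $A=A^*$. The empty packing shows that $\mu<n-t<|V(H)|$. Put $\kappa=n/\mu>1$ and $Z=V\setminus V(H)$, so that $|Z|<t$. Let $h$ be the permutation of $V$ that follows $H$ and fixes $Z$.

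**Definition 5.** The *exchange digraph* $X$ on $V$ has the following arcs:

- a *unit arc* $(i,h^{-1}(i))$ of length 1, for each $i\in V(H)$;
- a *zero arc* $(i,h^{-1}(j))$ of length 0, for each arc $(i,j)\in A$ that is not on $H$.

We write $\ell$ for length and $d$ for directed distance in $X$. The unit arcs form a cycle $U=(v_0,v_1,\dots)$, which is $H$ reversed. Its indices are read modulo $|V(H)|$.

Regard a packing as a permutation that fixes its holes. Then $\sigma\mapsto h^{-1}\sigma$ is a bijection from the packings of $D$ to those of $X$. The holes of $\sigma$ are the tails of the unit arcs used by $h^{-1}\sigma$, together with some vertices of $Z$. So if $h^{-1}\sigma$ has total length $\lambda$, the number of holes of $\sigma$ lies in $[\lambda,\lambda+t)$. This gives two properties.

**(a)** No packing of $X$ has total length in $[t,\mu]$.

**(b)** Every zero arc lies on a cycle of $X$ of length less than $t$.

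The next lemma is assignment duality. A related min-max bound for cycles through prescribed vertices or arcs appears in Bowler et al. [17].

**Lemma 4.** *Let $R$ be a set of at most $\mu$ unit arcs. There are $p\in\mathbb R^V$ and $y\in\mathbb R_{\ge0}^V$ with $\sum_v y(v)<t$ such that*

$$p(v)+y(v)-p(u)\ge\ell(u,v) \tag{3}$$

*for every zero arc $(u,v)$ and every $(u,v)\in R$. Consequently, every path $Q$ from $u$ to $v$ whose unit arcs lie in $R$ satisfies*

$$p(v)-p(u)>\ell(Q)-t. \tag{4}$$

*Proof.* A packing of $X$ whose unit arcs lie in $R$ has length at most $\mu$, and hence less than $t$ by (a). Maximising this length is an assignment problem with diagonal entries of weight zero. An optimal dual solution $(\alpha,\beta)$ satisfies $\alpha_u+\beta_v\ge\ell(u,v)$ on the permitted arcs, $\alpha_v+\beta_v\ge0$, and $\sum_v(\alpha_v+\beta_v)<t$. Take $p=-\alpha$ and $y=\alpha+\beta$. Summing (3) along $Q$ gives (4). □

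Lemma 4 only controls $\mu$ unit arcs at a time. We therefore cut $X$ into pieces, choosing balls by an averaging argument as in region growing (see Seymour [18]).

**Lemma 5.** *Suppose that $t\le\mu/(20\kappa)$. There are a partition of $V$ into cells and a set $S\subseteq V$ such that:*

1. *$|S|=O(t\kappa^3)$, and $O(\kappa^3)$ unit arcs join different cells;*
2. *every cycle of $X$ of length less than $t$ with a vertex outside $S$ lies in one cell;*
3. *each cell contains at most $\mu$ vertices of $U$.*

*Proof.* We first show that moving backwards along $U$ is expensive:

$$d(v_a,v_{a-k})>\mu-k\qquad\text{for }2t\le k\le\mu. \tag{5}$$

Suppose that a path $Q$ from $v_a$ to $v_{a-k}$ has length at most $\mu-k$. Let $Q'$ be the path of length $k$ along $U$ from $v_{a-k}$ to $v_a$. Apply Lemma 4 to the unit arcs of $Q$ and $Q'$. Adding (4) for the two paths gives $0>\ell(Q)+k-2t$, a contradiction.

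Put $g=\lceil\mu/(20\kappa)\rceil$. By assumption, $g+2t\le\mu/(5\kappa)$. Call $v_a$ a *root* for $a=0,g,2g,\dots$ below $|V(H)|$. There are at most $21\kappa^2$ roots, and any $g$ consecutive vertices of $U$ include one.

For a root $v_a$ and an integer $r\in[\mu/4,3\mu/4]$, define

$$S_a(r)=\{v:|d(v_a,v)-r|\le t\},\qquad L_a(r)=\{v:d(v_a,v)=r\}.$$

There are at least $\mu/3$ choices of $r$. The sum of $|S_a(r)|+t|L_a(r)|$ over these choices is at most $(3t+1)n\le4tn$. So we can choose $r_a$ with

$$|S_a(r_a)|+t|L_a(r_a)|\le12t\kappa.$$

Let $B_a=\{v:d(v_a,v)\le r_a\}$, and let $S$ be the union of the sets $S_a(r_a)$. Two vertices are in the same cell when they belong to the same balls $B_a$.

*Part 1.* We have $|S|\le252t\kappa^3$. A unit arc leaving $B_a$ has its tail in $L_a(r_a)$, and $U$ enters $B_a$ as often as it leaves. Thus at most $24\kappa$ unit arcs cross the boundary of each ball. At most $504\kappa^3$ join different cells.

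*Part 2.* Let $u\notin S$ and $w$ lie on a cycle of length less than $t$. Their distances from a root $v_a$ are both infinite or differ by less than $t$. Since $|d(v_a,u)-r_a|>t$, either both lie in $B_a$ or neither does.

*Part 3.* Suppose that $g+2t\le j-i\le\mu/4$. Choose a root $v_a$ with $i+2t\le a\le j$. Then $d(v_a,v_j)\le\mu/4$, whereas (5) gives $d(v_a,v_i)>3\mu/4$. So $v_i$ and $v_j$ are in different cells.

Hence a cell contains at most $g+2t\le\mu/(5\kappa)$ of any $\lfloor\mu/4\rfloor+1$ consecutive vertices of $U$. At most $\lceil4\kappa\rceil\le5\kappa$ such segments cover $U$, which proves part 3. □

Pathwidth below refers to the underlying undirected graph. It is at most $w$ if the vertices can be ordered so that each initial segment contains at most $w$ vertices with a neighbour outside the segment (Kinnersley [19]).

**Theorem 3.** *If $D$ has a $(t,\mu)$-gap, then $(V,A^*)$ has pathwidth $O\big(t(n/\mu)^3\big)$.*

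*Proof.* If $t>\mu/(20\kappa)$, then $n<20t\kappa^2$ and there is nothing to prove. Otherwise apply Lemma 5, and let $b=O(\kappa^3)$ be the number of unit arcs between different cells.

Fix a cell $W$ and let $R$ be the set of unit arcs with both ends in $W$. By part 3, $|R|\le\mu$ and $W$ does not contain all of $U$. So $R$ divides $W\setminus Z$ into at most $b$ paths.

Take $p$ and $y$ from Lemma 4. For a vertex $v$ on one of these paths, put

$$f(v)=p(v)+\sum_w y(w),$$

where $w$ ranges over that path up to and including $v$. Then $0\le f(v)-p(v)<t$. By (3), $f$ increases by at least one along each arc of $R$.

Let $(u,v)$ be a zero arc with $u\in W\setminus S$. By (b) and part 2, it lies on a cycle contained in $W$. Applying (4) to the arc and to the rest of the cycle gives $|p(u)-p(v)|<t$. If $u,v\notin Z$, it follows that

$$|f(u)-f(v)|<2t. \tag{6}$$

Let $S'$ consist of $S$, $Z$ and the tails of the $b$ unit arcs between cells. Then $X-S'$ has no arc between different cells. Order $V$ by listing $S'$ first, and then the remaining vertices cell by cell, in nondecreasing order of $f$ within each cell.

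Consider an initial segment whose last vertex lies in $W\setminus S'$ and has $f$-value $s$. A vertex of the segment outside $S'$ with a later neighbour must lie in $W$. There are two possibilities.

- It is joined to that neighbour by a zero arc. By (6), its $f$-value lies in $(s-2t,s]$. Each path has at most $2t$ such vertices.
- The neighbour is its successor on its path. Since $f$ is strictly increasing along the path, each path has at most one such vertex.

Thus $X$ has pathwidth at most $|S'|+(2t+1)b=O(t\kappa^3)$.

Take a path decomposition of $X$ and add $h(v)$ to every bag containing $v$. The vertices $u$ and $h^{-1}(u)$ are equal or adjacent in $X$, so the bags containing $u$ remain consecutive. For each arc $(i,j)$ of $D$, the vertices $i$ and $h^{-1}(j)$ are equal or adjacent in $X$, so some bag now contains both $i$ and $j$. This is a path decomposition of $D$ with bags at most twice as large. □

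The linear dependence on $t$ is necessary. For $4\le t\le n/4$, take a complete digraph on $t$ vertices and join two of them by a path through $n-t$ new vertices. This digraph has a $(t,n-2t-1)$-gap, and $A^*$ contains a complete digraph on $t-2$ vertices.

### 3.2 An approximation scheme

**Lemma 6.** *Let $K\ge2n/3$. A packing is feasible if and only if its cycles can be divided into two groups, each covering at most $K$ vertices.*

*Proof.* Sufficiency is clear. For necessity, start with one group per cycle, and merge two groups whenever their union covers at most $K$ vertices. If three groups remained, any two would cover more than $K$ vertices. The three would then cover more than $3K/2\ge n$. □

**Theorem 4.** *Let $2n/3\le K\le n-1$ and $t=n-K$. The maximum-size CCMcP has randomised algorithms that achieve, with probability at least $2/3$:*

1. *the ratio $1/2$ in polynomial time;*
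2. *the ratio $1-\varepsilon$ in time $2^{O(t/\varepsilon^3)}n^{O(1)}$, for any $0<\varepsilon<1$.*

*For fixed $t$, both algorithms can be made deterministic.*

*Proof.* Form the bipartite graph with an edge $i^+j^-$ for each arc $(i,j)$ and a red edge $i^+i^-$ for each vertex $i$. Its perfect matchings are the packings of $D$, with red edges marking the holes.

Mulmuley et al. [20] find a perfect matching with a prescribed number of red edges, if one exists, in randomised polynomial time. With high probability we can therefore find a largest packing $F$ among those of size at most $K$. It is feasible. This is the only random step. For fixed $t$, we can instead delete each set of $t$ vertices in turn and solve an assignment problem.

*Part 1.* Divide an optimal solution into two groups by Lemma 6. The larger group has at least half the optimal size, and $F$ is at least as large.

*Part 2.* If $t>\varepsilon n/4$, solve the problem exactly in time $2^nn^{O(1)}$, using the network in Corollary 2. Otherwise put $\mu=\lceil\varepsilon n/4\rceil$, so that $t+\mu\le\varepsilon n$, and proceed as follows.

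Compute a largest packing without a cap, and return it if it is feasible. If it is not, then $D$ has a cycle with more than $n-t$ vertices. Next, return $F$ if it has at most $t+\mu$ holes, since its size is then at least $(1-\varepsilon)n$.

In the remaining case $D$ has a $(t,\mu)$-gap, and we solve the problem exactly. Either $F$ is optimal, or an optimal solution has fewer than $t$ holes and so uses only arcs of $A^*$. We compute $A^*$ with one assignment problem per arc.

By Theorem 3, $(V,A^*)$ has treewidth at most $w=O(t/\varepsilon^3)$. A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}n^{O(1)}$ (Robertson and Seymour [21]).

By Lemma 6, it suffices to label each vertex as a hole or with one of two colours, and to select arcs, subject to three conditions:

- each selected arc joins two vertices of the same colour;
- each coloured vertex has exactly one selected entering arc and one selected leaving arc;
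- each colour is used at most $K$ times.

We maximise the number of coloured vertices by dynamic programming over the decomposition. A state records the label and the current in- and out-degree of each bag vertex, together with the two colour counts. There are $2^{O(w)}n^2$ states per bag, so the time is $2^{O(w)}n^{O(1)}$.

Return the better of this solution and $F$. If the random step fails and the time bound is exceeded, stop and return $F$. □

### 3.3 The threshold for smaller caps

The matching hardness result is a direct use of the *2-linkage problem*. Given a digraph and distinct vertices $a_1,b_1,a_2,b_2$, this asks for disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$. It is NP-complete (Fortune et al. [22]). We do not assume the Exponential Time Hypothesis, in view of recent subexponential algorithms such as [23].

**Theorem 5.** *Fix $0<\varepsilon\le1/2$. Let $K(n)$ be computable in time polynomial in $n$, with $2n/3\le K(n)\le n-1$ for large $n$, and put $t(n)=n-K(n)$.*

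1. *If $t(n)\ge n^\delta$ for a fixed $\delta>0$ and all large $n$, it is NP-hard to approximate the maximum-size CCMcP within $1/2+\varepsilon$.*
2. *If $t(n)=(\log n)^{\omega(1)}$, a randomised quasi-polynomial algorithm with this ratio would solve every problem in NP in randomised time $2^{N^{o(1)}}$ on inputs of length $N$.*

*Proof.* Take a 2-linkage instance with $N$ vertices, where $N$ is large, and choose the least $n\ge2N/\varepsilon$ with $t(n)\ge N$. Add a path from $b_1$ to $a_1$ and a path from $b_2$ to $a_2$. Give them $n-N$ new internal vertices in total, divided as equally as possible.

If the linkage exists, it closes these paths into two disjoint cycles. Each has at most $(n+N+1)/2\le2n/3$ vertices, so the optimum is at least $n-N$.

A cycle containing both new paths has more than $n-N\ge K$ vertices. A feasible packing that contains both must therefore place them on different cycles, which gives a linkage. So if no linkage exists, the optimum is at most $(n+N+1)/2$.

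Since $(1/2+\varepsilon)(n-N)>(n+N+1)/2$, the approximation algorithm distinguishes the two cases. Finally, $n=N^{O(1)}$ in part 1 and $n=2^{N^{o(1)}}$ in part 2. □

Theorem 4 gives a quasi-polynomial approximation scheme whenever $t=(\log n)^{O(1)}$. Part 2 of Theorem 5 shows that this range cannot be extended to $t=(\log n)^{\omega(1)}$, unless NP has randomised algorithms of running time $2^{N^{o(1)}}$.

## 4. Future research directions

Theorem 4 concerns the number of transplants. We do not know whether an approximation scheme exists for arbitrary nonnegative weights on a given compatibility digraph, even for $K=n-1$. It would also be interesting to remove the randomisation for $t=O(\log n)$, and to determine the correct power of $n/\mu$ in Theorem 3.

On the polyhedral side, Corollary 2 shows that the facets found in [1] cannot be completed to a description of subexponential size for any $3\le K\le n-1$, even with additional variables. It leaves open how well small linear programs can approximate the maximum-size CCMcP when $K$ is close to $n$.

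## References

[1] V. Mak-Hau. A polyhedral study of the cardinality constrained multi-cycle and multi-chain problem on directed graphs. *Computers & Operations Research* 99, 2018.

[2] A. E. Roth, T. Sönmez, M. U. Ünver. Efficient kidney exchange: coincidence of wants in markets with compatibility-based preferences. *American Economic Review* 97, 2007.

[3] D. J. Abraham, A. Blum, T. Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. *Proc. ACM EC*, 2007.

[4] P. Biró, D. F. Manlove, R. Rizzi. Maximum weight cycle packing in directed graphs, with application to kidney exchange programs. *Discrete Mathematics, Algorithms and Applications* 1, 2009.

[5] S. Luo, P. Tang, C. Wu, J. Zeng. Approximation of barter exchanges with cycle length constraints. arXiv:1605.08863.

[6] M. Xiao, X. Wang. Exact algorithms and complexity of kidney exchange. *Proc. IJCAI*, 2018.

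[7] M. Barkel, R. Colley, M. Delorme, D. Manlove, W. Pettersson. Operational research approaches and mathematical models for kidney exchange: a literature survey and empirical evaluation. arXiv:2504.04091.

[8] M. Funk, B. Jackson, D. Labbate, J. Sheehan. 2-Factor hamiltonian graphs. *J. Combin. Theory Ser. B* 87, 2003.

[9] M. Gorsky, T. Johanni, S. Wiederrecht. A note on the 2-factor Hamiltonicity Conjecture. arXiv:2408.08128.

[10] F. Hörsch, C. Király, M. Mendoza-Cadena, G. Pap, E. Szabó, Y. Yamaguchi. Odd and even harder problems on cycle-factors. arXiv:2510.18393, revised version.

[11] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.

[12] V. Kaibel, R. Stephan. On cardinality constrained cycle and path polytopes. arXiv:0710.3036.

[13] L. J. Billera, A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica* 16, 1996.

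[14] T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017.

[15] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.

[16] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[17] N. Bowler, E. Ghorbani, F. Gut, R. W. Jacobs, F. Reich. Hitting cycles through prescribed vertices or edges. arXiv:2412.06557.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[19] N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Inform. Process. Lett.* 42, 1992.

[20] K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[21] N. Robertson, P. D. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory Ser. B* 63, 1995.

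[22] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.

[23] After ETH: directed Hamiltonicity in subexponential time. arXiv:2612.06420.
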